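\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\sKL}{\mathrm{sKL}(\phi_0,\phi_1)}
\newcommand{\SNR}{\mathrm{SNR}(\phi_0\to\phi_1)}

\title{Detectability Loss in Multivariate Datastreams:\\ A Direct Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the detectability-loss theorem of Alippi, Boracchi, Carrera and
Roveri: when a $d$-dimensional Gaussian datastream is rotated and translated,
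the signal-to-noise ratio of the change in the log-likelihood is at most $C/d$,
with $C$ determined by the symmetric Kullback-Leibler divergence of the change.

We derive the theorem from one observation: the pre-change and post-change
log-densities, each evaluated on its own data, have the same distribution. The
mean of this distribution shows that the signal is exactly a Kullback-Leibler
divergence, and its variance bounds the noise from below. The proof takes a few
lines, needs no auxiliary proposition, and gives a stronger bound than the
original one. A short additional argument extends the bound to Gaussian
mixtures.
\end{abstract}

\section{Introduction}

A multivariate datastream can be monitored for changes through a single scalar,
the log-likelihood of each sample under the pre-change density. Alippi,
Boracchi, Carrera and Roveri~\cite{ABCR} showed that this reduction has a price,
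which they named \emph{detectability loss}. For Gaussian data and
roto-translations of a fixed magnitude, the signal-to-noise ratio of the change
is $O(1/d)$ in the data dimension $d$ \cite[Theorem~1]{ABCR}. The phenomenon is
also treated in the thesis~\cite{Carrera}.

The argument of~\cite{ABCR} is the only proof of this theorem that we know. Most
of it is spent on an inequality between the shift of the expected log-likelihood
and the change magnitude \cite[Proposition~1]{ABCR}, obtained through a change
of variables and a third, auxiliary density. A chi-squared variance computation
completes it.

The closest other work concerns out-of-distribution detection. It is classical
that an expected log-likelihood splits into an entropy and a Kullback-Leibler
divergence~\cite{CT}. Caterini and Loaiza-Ganem~\cite{CL} use this splitting to
compare the likelihoods of two populations, and they also consider the ratio
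between the squared shift and the sum of the variances. Kim, Phee and
Yoon~\cite{KPY} study how the shift depends on $d$. Both works focus on the
effects of \emph{unequal} entropies. In their terms, our proof exploits the case
where the two entropies cancel.

After fixing the setting (Section~\ref{sec:setting}), we show in
Section~\ref{sec:theory} that the longer part of the original proof can be
removed. The chi-squared law, which \cite{ABCR} already needs for the variance,
also determines the shift as soon as it is applied to both densities.
Section~\ref{sec:beyond}, on which this proof does not rely, deals with
non-Gaussian data.

\section{Monitoring the Log-Likelihood}\label{sec:setting}

\subsection{The Change Model}

We adopt the model of~\cite{ABCR}. Independent samples $\x\in\R^d$ have a
strictly positive probability density function (pdf) $\phi_0$ before an unknown
time, and from then on they have the pdf
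\begin{equation}\label{eq:model}
  \phi_1(\x)=\phi_0(Q\x+\vv),\qquad
  Q\in\R^{d\times d}\ \text{orthogonal},\quad \vv\in\R^d .
\end{equation}
We write $E_i$ and $\var_i$ for expectation and variance under $\x\sim\phi_i$,
and $Q'$ for the transpose of $Q$. Logarithms are natural.

\subsection{The Monitored Quantity}

The detector observes the log-likelihood
\[
  \LL(\x)=\log\phi_0(\x)
\]
and compares its values on past and recent data. Since $\phi_1$ is unknown, the
function $\log\phi_1$ is not available to the detector. We are nonetheless free
to use it in the analysis.

\section{Theoretical Analysis}\label{sec:theory}

We recall from~\cite{ABCR} how to measure \emph{i}) the magnitude and
\emph{ii}) the detectability of a change, and then prove the theorem that
relates them.

\subsection{Change Magnitude}

For positive pdfs $p$ and $q$, let $\KL(p,q)=\int p\log(p/q)$. This divergence
is nonnegative, because $p\log(p/q)\ge p-q$ pointwise. The magnitude of the
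change is
\[
  \sKL=\KL(\phi_0,\phi_1)+\KL(\phi_1,\phi_0).
\]

\subsection{Change Detectability}

\begin{definition}[\cite{ABCR}]
The change $\phi_0\to\phi_1$ has \emph{signal-to-noise ratio}
\begin{equation}\label{eq:snr}
  \SNR=\frac{\bigl(E_0[\LL]-E_1[\LL]\bigr)^2}{\var_0[\LL]+\var_1[\LL]} .
\end{equation}
\end{definition}

\subsection{Detectability Loss}

The outer inequality below is Theorem~1 of~\cite{ABCR}, with the constant
$C=2\,\sKL^2$ found there.

\begin{theorem}\label{thm:main}
For every $d\ge1$, every Gaussian pdf $\phi_0=\N(\mu_0,\Sigma_0)$ on $\R^d$ and
every change of the form \eqref{eq:model},
\begin{equation}\label{eq:main}
  \SNR\;\le\;\frac{2\,\KL(\phi_1,\phi_0)^2}{d}\;\le\;\frac{2\,\sKL^2}{d}.
\end{equation}
\end{theorem}

\begin{proof}
We have $\phi_1=\N(\mu_1,\Sigma_1)$ with $\mu_1=Q'(\mu_0-\vv)$ and
$\Sigma_1=Q'\Sigma_0Q$. Since $\det\Sigma_1=\det\Sigma_0$,
\[
  \log\phi_i(\x)=c-\tfrac12\bigl\|\Sigma_i^{-1/2}(\x-\mu_i)\bigr\|^2
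\]
with the same constant $c$ for $i=0,1$. When $\x\sim\phi_i$, the vector inside
the norm is standard normal, so in both cases $\log\phi_i(\x)$ is distributed as
$c-\frac12\chi^2(d)$. Hence $E_0[\LL]=E_1[\log\phi_1]$ and
$\var_0[\LL]=\frac14\cdot 2d=d/2$. Substituting in \eqref{eq:snr} and dropping
$\var_1[\LL]\ge0$ gives
\[
  \SNR\le\frac{\bigl(E_1[\log\phi_1-\log\phi_0]\bigr)^2}{d/2}
      =\frac{2\,\KL(\phi_1,\phi_0)^2}{d}.
\]
Finally, $0\le\KL(\phi_1,\phi_0)\le\sKL$, as both divergences are nonnegative.
\end{proof}

\subsection{Discussion}

Let $\Delta=E_0[\LL]-E_1[\LL]$ denote the shift. The proof in~\cite{ABCR}
expands $\sKL$ into four expectations and reduces $\Delta\le\sKL$ to an
inequality between two of them. It then inverts the roto-translation, changes
variables in one integral, introduces the pdf $\phi_2(\y)=\phi_1(Q\y+\vv)$, and
recognizes the difference as $\KL(\phi_1,\phi_2)$. The outcome is one-sided, so
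squaring it also requires a lower bound on $\Delta$; the sign of $\Delta$ is
noted separately, in a footnote to Section~4 of~\cite{ABCR}. In our proof, one
substitution replaces all these steps and yields the identity
\begin{equation}\label{eq:identity}
  \Delta=\KL(\phi_1,\phi_0),
\end{equation}
which contains both the upper bound and the sign. We use only the chi-squared
law and the nonnegativity of the divergence, and the original proof needs both
as well. No entropy or divergence has to be evaluated.

The conclusion is also stronger. The first bound in \eqref{eq:main} is strictly
smaller than the second whenever $\phi_1\ne\phi_0$. Moreover, the proof applies
unchanged to any two Gaussian pdfs with $\det\Sigma_0=\det\Sigma_1$, whether or
not they differ by a roto-translation.

Two examples with $\phi_0=\N(0,I)$ mark the limits of the result. If
$\phi_1=\N(-\vv,I)$ and $s=\|\vv\|^2$, then $\sKL=s$, $\Delta=s/2$ and
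$\var_1[\LL]=d/2+s$. Thus
\[
  \SNR=\frac{s^2}{4(d+s)},
\]
and the rate $1/d$ cannot be improved. If instead $\phi_1=\N(0,aI)$ with $a>1$,
then $\sKL=d(a-1)^2/(2a)$, $\Delta=d(a-1)/2$ and $\var_1[\LL]=a^2d/2$. Thus
\[
  \SNR=\frac{a}{1+a^2}\,\sKL .
\]
Keeping the magnitude equal to $s>0$ as $d\to\infty$ forces $a\to1$, and the
ratio tends to $s/2$. The condition on the determinants therefore cannot simply
be dropped.

\section{Non-Gaussian Datastreams}\label{sec:beyond}

In~\cite{ABCR}, the inequality $\Delta\le\sKL$ is also applied to \emph{i}) data
with independent components and \emph{ii}) Gaussian mixtures. We show that our
argument covers both.

\subsection{General Densities and Independent Components}

Let $\phi_0$ be any positive pdf with $0<\var_0[\LL]<\infty$, and consider a
change \eqref{eq:model} of finite magnitude. If $\x\sim\phi_1$, then
$\y=Q\x+\vv\sim\phi_0$ and $\log\phi_1(\x)=\log\phi_0(\y)$. So
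$E_0[\LL]=E_1[\log\phi_1]$ still holds; this is the familiar invariance of
differential entropy under rigid motions~\cite{CT}. Identity
\eqref{eq:identity} follows as before, and hence
\begin{equation}\label{eq:general}
  \SNR\le\frac{\KL(\phi_1,\phi_0)^2}{\var_0[\LL]}
      \le\frac{\sKL^2}{\var_0[\LL]},
\end{equation}
where the left-hand side is read as $0$ if $\var_1[\LL]=\infty$.

When the components are independent under $\phi_0$, the variance $\var_0[\LL]$
is the sum of the variances of the $d$ marginal log-densities. If each of these
is at least $\sigma^2>0$, then \eqref{eq:general} gives
$\SNR\le\sKL^2/(\sigma^2d)$.

\subsection{Gaussian Mixtures}

For mixtures, \cite{ABCR} supports the linear growth of the variance by
simulating two approximations of $\LL$. We obtain a bound for the exact
log-likelihood by conditioning on the component label, a standard device in
estimates of mixture entropy (see, e.g.,~\cite{KT}).

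\begin{proposition}
Let $\phi_0=\sum_{j=1}^k\lambda_jg_j$ be a mixture of $k$ Gaussian pdfs on
$\R^d$ with positive weights, and let $b=2+\sqrt2\,\log k$. If $d>b^2$, every
change \eqref{eq:model} of finite magnitude satisfies
\[
  \SNR\le\frac{2\,\sKL^2}{(\sqrt d-b)^2}.
\]
\end{proposition}

\begin{proof}
Draw a label $J$ with $P(J=j)=\lambda_j$ and then draw $\x\sim g_J$, so that
$\x\sim\phi_0$. Write $\LL(\x)=A+B$, where
\[
  A=\log\bigl(\lambda_Jg_J(\x)\bigr),\qquad
  B=\log\frac{\phi_0(\x)}{\lambda_Jg_J(\x)}\ge0 .
\]
Given $J$, the variable $A$ is distributed as a constant minus
$\frac12\chi^2(d)$. By the law of total variance, $d/2\le\var[A]<\infty$.

Next, $E[e^B]=\sum_{j=1}^k\int\phi_0=k$. By Markov's inequality,
$U=\max\{B-\log k,0\}$ satisfies $P(U>t)\le e^{-t}$ for $t\ge0$, so
$E[U^2]\le\int_0^\infty2te^{-t}\,dt=2$. Since $0\le B\le\log k+U$, we get
$\sqrt{\var[B]}\le\sqrt{E[B^2]}\le\log k+\sqrt2=b/\sqrt2$. Therefore
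$\var_0[\LL]$ is finite, and the triangle inequality for standard deviations
gives
\[
  \sqrt{\var_0[\LL]}\ge\sqrt{\var[A]}-\sqrt{\var[B]}
  \ge\frac{\sqrt d-b}{\sqrt2}>0 .
\]
The claim now follows from \eqref{eq:general}.
\end{proof}

\section{Conclusions}

Detectability loss for Gaussian data follows from the fact that the pre-change
and post-change log-densities, each on its own data, share the law
$c-\frac12\chi^2(d)$. The equality of their means turns the shift of the
log-likelihood into $\KL(\phi_1,\phi_0)$, which the change magnitude bounds,
while their variance is $d/2$. The resulting $O(1/d)$ bound has the optimal
order, and it extends to Gaussian mixtures with a fixed number of components,
uniformly over their weights, means and covariances.

\end{document}
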